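\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\SP}{\mathbf{SKtP}}
\newcommand{\DP}{\mathbf{DKtP}}
\newcommand{\Der}{\mathcal{D}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\ov}{\overline}
\newcommand{\der}{\rightsquigarrow}
\newcommand{\rn}[1]{\mathit{#1}}
\newcommand{\rul}[3]{\dfrac{#2}{#3}\;#1}

\title{A Short Proof of the Correspondence between Display Postulates and
Deep Inference for Tense Logics with Path Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

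\begin{document}
\maketitle

\begin{abstract}
Gor\'e, Postniece and Tiu associated two nested sequent calculi with each
extension of tense logic by path axioms: a shallow one, which has cut,
display postulates and other structural rules, and a deep one, which has
none of these. They proved that the two derive the same sequents. We give a
short proof of this theorem for all sets of path axioms and all nested
sequents. Adapting the double-negation method of algebraic cut elimination,
we interpret the shallow calculus in a model whose points are the nodes of
finite sequents. The proof uses no cut reduction, no admissibility or
invertibility lemma, and no proof search. Cut elimination for these shallow
calculi is one of its conclusions.
\end{abstract}

\section{Introduction}

Inference rules for a tree of sequents can be confined to the root of the
tree or allowed at every node. Kashima~\cite{Kashima} gave calculi of both
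kinds for tense logic. In the first, \emph{shallow}, kind, display postulates
move the root to wherever it is needed. In the second, \emph{deep}, kind, the
root stays fixed and formulae travel between nodes.

Gor\'e, Postniece and Tiu~\cite{GPT} extended both kinds to an arbitrary set
$\PP$ of path axioms, a class that includes reflexivity, transitivity,
symmetry and euclideanness. Their shallow calculus $\SP$ has a structural
rule for each axiom. Their deep calculus $\DP$ records the axioms in a side
condition on the rule for diamonds. Their main theorem
\cite[Section~6.1]{GPT} says that $\SP$ and $\DP$ derive the same nested
sequents. Our purpose is to simplify its proof.

\paragraph{\em Cut and the structural rules.}
The difficult direction is from shallow to deep. The original argument first
eliminates cut from $\SP$ by Belnap's method~\cite{Belnap}, using eight
substitution lemmas. It then shows, by separate inductions on deep
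derivations, that weakening, the display postulates, formula contraction, two
auxiliary medial rules and the rules for $\PP$ are admissible in $\DP$. The
familiar semantic alternative runs a fair proof search, which need not
terminate, and builds a countermodel from the limit of a failed branch.

\paragraph{\em Finite sequents as a model.}
Neither construction is needed. The nodes of a finite sequent, related by the
side condition of the diamond rule, already form a Kripke frame for $\PP$.
All the structural rules of $\SP$ are therefore sound on it, for trivial
reasons. To accommodate cut, we consider all finite sequents together,
ordered by extension, and let derivability in $\DP$ play the part of
contradiction. An induction on shallow derivations shows that refuting the
end sequent is contradictory. An induction on formulae shows that every
sequent refutes itself. So the end sequent is derivable in $\DP$. The device
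of using derivability as contradiction is due to earlier work on cut
elimination~\cite{Avigad,Okada,ILH}, which is discussed in
Section~\ref{sec:related}.

\paragraph{\em Summary of results.}
Let $\PP$ be any set of path axioms, finite or infinite.
\begin{itemize}
\item We prove that $\SP$, $\SP$ without cut, and $\DP$ derive the same
nested sequents (Theorem~\ref{thm:main}). The proof is constructive and
relies on no cited result.
\item As supplements, we recover a rule-by-rule translation of
\emph{cut-free} shallow derivations into deep ones, and the versions of the
theorem for the local calculi for tense S4 and S5.
\end{itemize}

\paragraph{\em Outline of the paper.}
Sections~\ref{sec:logic} and~\ref{sec:systems} define the logics and the
calculi. Sections~\ref{sec:down} and~\ref{sec:up} prove the two directions of
the theorem. Section~\ref{sec:cons} contains the supplements, and
Section~\ref{sec:related} compares the proof with earlier ones.

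\section{Tense logic and path axioms}
\label{sec:logic}

The definitions in this section and the next are those of~\cite{GPT}, in a
notation that treats future and past together. The letters $d,e$ range over
the \emph{colours} $\circ$ and $\bullet$, and $\bar d$ is the colour other
than $d$. We write $[\circ],\dia\circ,[\bullet],\dia\bullet$ for
$\square,\lozenge,\blacksquare,\blacklozenge$. Formulae are given by
\[
A ::= a \mid \ov a \mid A\land A \mid A\lor A \mid [d]A \mid \dia d A .
\]
Negation extends from atoms to an involution $A\mapsto\ov A$ by
$\ov{A\land B}=\ov A\lor\ov B$ and $\ov{[d]A}=\dia d\ov A$.

A \emph{(nested) sequent} is a finite multiset of formulae and of expressions
$d\{\Delta\}$, where $\Delta$ is again a sequent. Comma denotes multiset
union. We view a sequent as a finite rooted tree with a multiset of formulae
at each node; an expression $d\{\Delta\}$ contributes a \emph{$d$-child}.
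Nodes are named by natural numbers, and the names have no bearing on
derivability.

If $x$ is a node of $\Gamma$, then $\Gamma+_x\Delta$ is the result of
grafting $\Delta$ onto $\Gamma$ at $x$: the root of $\Delta$ is merged with
$x$, and its other nodes receive unused names. An \emph{extension} of
$\Gamma$ is the result of zero or more graftings.

If $y$ is a $d$-child of $x$, there is a \emph{$d$-arc} from $x$ to $y$ and a
\emph{$\bar d$-arc} from $y$ to $x$. A \emph{path} follows arcs; it may be
empty and may repeat nodes. Its \emph{label} is the word formed by the
colours of its arcs.

\begin{definition}
A \emph{path axiom} is a scheme $\dia{d_1}\cdots\dia{d_n}X\to\dia dX$ with
$n\geq0$, abbreviated $d_1\cdots d_n\to d$. Its \emph{inverse} is
$\bar d_n\cdots\bar d_1\to\bar d$. Fix a set $\PP$ of path axioms, and let
$\QQ$ consist of these axioms and their inverses. The \emph{completion}
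$\QQ^*$ is the least set that contains $\QQ$ and the identities $d\to d$ and
is closed under \emph{composition}: if it contains $u\to e$ and $vev'\to d$,
where $u,v,v'$ are words, then it contains $vuv'\to d$.

For nodes $x,y$ of a sequent, we write $x\,R_d\,y$ if some path from $x$ to
$y$ has a label $w$ with $(w\to d)\in\QQ^*$.
\end{definition}

If $x\,R_d\,y$ holds in a sequent, it holds in every extension. Given a pair
$S=(S_\circ,S_\bullet)$ of relations on the nodes of a sequent, let
$S_{d_1\cdots d_n}$ be the composite of $S_{d_1},\dots,S_{d_n}$ in this
order, which is equality if $n=0$. Call $S$ \emph{closed} if each $S_d$
contains the $d$-arcs and $S_w\subseteq S_d$ for every $w\to d$ in $\QQ$.

\begin{lemma}\label{lm:paths}
In every sequent, $R$ is the least closed pair, and $x\,R_d\,y$ iff
$y\,R_{\bar d}\,x$.
\end{lemma}
\begin{proof}
The identities put the $d$-arcs in $R_d$. If $d_1\cdots d_n\to d$ is in $\QQ$
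and each $w_i\to d_i$ is in $\QQ^*$, then $n$ compositions put
$w_1\cdots w_n\to d$ in $\QQ^*$. So $R$ is closed.

If $S$ is closed, the axioms $w\to d$ with $S_w\subseteq S_d$ include $\QQ$
and the identities and are closed under composition. They thus include
$\QQ^*$. A path with label $w$ has its ends related by $S_w$, so
$R_d\subseteq S_d$.

Finally, $S_d=(R_{\bar d})^{-1}$ defines a closed pair, because $\QQ$ is
closed under inverses. Hence $R_d\subseteq(R_{\bar d})^{-1}$ for both
colours $d$.
\end{proof}

\section{Systems $\SP$ and $\DP$: a shallow and a deep calculus}
\label{sec:systems}

\begin{figure}[t]
\begin{gather*}
\rul{\rn{id}}{}{\Gamma,a,\ov a}\qquad
\rul{\rn{cut}}{\Gamma,A\quad\Delta,\ov A}{\Gamma,\Delta}\qquad
\rul{\land}{\Gamma,A\quad\Gamma,B}{\Gamma,A\land B}\qquad
\rul{\lor}{\Gamma,A,B}{\Gamma,A\lor B}\\[2ex]
\rul{[d]}{\Gamma,d\{A\}}{\Gamma,[d]A}\qquad
\rul{\dia d}{\Gamma,d\{\Delta,A\}}{\Gamma,d\{\Delta\},\dia dA}\qquad
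\rul{\rn{wk}}{\Gamma}{\Gamma,\Delta}\qquad
\rul{\rn{ctr}}{\Gamma,\Delta,\Delta}{\Gamma,\Delta}\\[2ex]
\rul{\rn{res}}{\Gamma,d\{\Delta\}}{\bar d\{\Gamma\},\Delta}\qquad
\rul{\rho}{\Gamma,d\{\Delta\}}{\Gamma,d_1\{\cdots d_n\{\Delta\}\cdots\}}
\quad\text{for each $d_1\cdots d_n\to d$ in $\PP$}
\end{gather*}
\caption{The shallow system $\SP$}
\label{fig:S}
\end{figure}

\begin{figure}[t]
\begin{gather*}
\dfrac{}{\ \Gamma\ }\ (a,\ov a\text{ at }x)\qquad
\dfrac{\Gamma+_xA\quad\Gamma+_xB}{\Gamma}\ (A\land B\text{ at }x)\qquad
\dfrac{\Gamma+_x(A,B)}{\Gamma}\ (A\lor B\text{ at }x)\\[2ex]
\dfrac{\Gamma+_xd\{A\}}{\Gamma}\ ([d]A\text{ at }x)\qquad
\dfrac{\Gamma+_yA}{\Gamma}\ (\dia dA\text{ at }x,\text{ and }x\,R_d\,y)
\end{gather*}
\caption{The deep system $\DP$, with rules $\rn{id}$, $\land$, $\lor$, $[d]$
and propagation. The side conditions refer to the conclusion $\Gamma$.}
\label{fig:D}
\end{figure}

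Figure~\ref{fig:S} shows $\SP$. The two instances of $\rn{res}$ are the
display postulates, called $\rn{rf}$ and $\rn{rp}$ in~\cite{GPT}. When $n=0$,
the conclusion of $\rho$ is $\Gamma,\Delta$. We call $\rn{wk}$, $\rn{ctr}$,
$\rn{res}$ and $\rho$ \emph{structural}, and the remaining rules other than
cut \emph{logical}.

Figure~\ref{fig:D} shows $\DP$. In the propagation rule, $x$ and $y$ may
coincide. The four basic diamond rules of~\cite{GPT} are its instances along
a single $d$-arc. Each premise of a deep rule is an extension of the
conclusion. For $\PP=\emptyset$ the two systems are the calculi
$\mathbf{SKt}$ and $\mathbf{DKt}$ for minimal tense logic.

\section{From shallow inference to deep inference}
\label{sec:down}

\subsection{A model made of finite sequents}

A \emph{position} is a pair $(\Sigma,x)$ of a sequent and one of its nodes.
Let $\Der$ be the set of positions $(\Sigma,x)$ such that $\Sigma$ is
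derivable in $\DP$. A set of positions is \emph{persistent} if, whenever it
contains $(\Sigma,x)$, it contains $(\Sigma',x)$ for every extension
$\Sigma'$ of $\Sigma$. We do not assume that $\Der$ is persistent.

For persistent sets $X$ and $Y$, write $X\perp Y$ if $X\cap Y\subseteq\Der$,
and put
\begin{align*}
X^\perp&=\{(\Sigma,x):\text{every extension $\Sigma'$ of $\Sigma$ with
  $(\Sigma',x)\in X$ is derivable in $\DP$}\},\\
d\{X\}&=\{(\Sigma,x):(\Sigma,y)\in X\text{ for some $y$ with $x\,R_d\,y$ in
  $\Sigma$}\}.
\end{align*}
Both sets are persistent, and we have
\begin{align}
X\perp Y\quad&\text{iff}\quad X\subseteq Y^\perp,\label{eq:galois}\\
X\perp d\{Y\}\quad&\text{iff}\quad\bar d\{X\}\perp Y.\label{eq:res}
\end{align}
Here \eqref{eq:galois} holds because $X$ is persistent and every sequent
extends itself. By Lemma~\ref{lm:paths}, both sides of \eqref{eq:res} say
that $\Sigma$ is derivable in $\DP$ whenever $(\Sigma,x)\in X$,
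$(\Sigma,y)\in Y$ and $x\,R_d\,y$.

By definition $(X\cup Y)^\perp=X^\perp\cap Y^\perp$, so $(\cdot)^\perp$
reverses inclusions. Since the relation $\perp$ is symmetric,
\eqref{eq:galois} gives $X\subseteq X^{\perp\perp}$. Together these give
$X^{\perp\perp\perp}=X^\perp$.

Call a formula \emph{conjunctive} if it has the form $a$, $A\land B$ or
$[d]A$. Exactly one of any formula and its negation is conjunctive. Let
$O(A)$ be the persistent set of positions $(\Sigma,x)$ such that $A$ occurs
at $x$, as a member of the multiset there.

\begin{definition}\label{def:sem}
By recursion on the size of a conjunctive formula $N$, define
$\sem N=W(N)^{\perp\perp}$ and $\sem{\ov N}=W(N)^\perp$, where
\[
W(a)=O(a),\qquad W(A\land B)=\sem A\cup\sem B,\qquad W([d]A)=d\{\sem A\}.
\]
For sequents, let $\sem\emptyset$ be the set of all positions,
$\sem{\Gamma,\Delta}=\sem\Gamma\cap\sem\Delta$, and
$\sem{d\{\Delta\}}=d\{\sem\Delta\}$.
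\end{definition}

All these sets are persistent. One may read $\sem\Gamma$ as the set of
positions at which $\Gamma$ is refuted. The laws for $(\cdot)^\perp$ give,
for all formulae,
\begin{equation}\label{eq:neg}
\sem{\ov A}=\sem A^\perp,\qquad
\sem{A\lor B}=(\sem{\ov A}\cup\sem{\ov B})^\perp=\sem A\cap\sem B.
\end{equation}
Also $\sem{\dia dA}\perp d\{\sem{\ov A}\}$ by definition, so
\eqref{eq:res}, \eqref{eq:galois} and \eqref{eq:neg} yield
$\bar d\{\sem{\dia dA}\}\subseteq\sem A$. That is,
\begin{equation}\label{eq:dia}
\text{if $(\Sigma,x)\in\sem{\dia dA}$ and $x\,R_d\,y$, then
$(\Sigma,y)\in\sem A$.}
\end{equation}

\subsection{Soundness and completeness}

\begin{lemma}[Soundness]\label{lm:sound}
If $\Gamma$ is derivable in $\SP$, then $\sem\Gamma\subseteq\Der$.
\end{lemma}
\begin{proof}
By induction on the derivation, with the notation of Figure~\ref{fig:S}.
\begin{itemize}
\item For $\rn{wk}$, $\rn{ctr}$, $\lor$, $\dia d$ and $\rho$, the
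interpretation of the conclusion is contained in that of the premise. This is
immediate for the first two rules. For the other three it follows from
\eqref{eq:neg}, from \eqref{eq:dia}, and from
$R_{d_1\cdots d_n}\subseteq R_d$, respectively.
\item The case of $\rn{res}$ is \eqref{eq:res}, and the case of $\rn{id}$ is
$\sem a\perp\sem{\ov a}$.
\item For cut, the first premise gives
$\sem\Gamma\subseteq\sem A^\perp=\sem{\ov A}$, and the second gives
$\sem{\ov A}\perp\sem\Delta$. So $\sem\Gamma\perp\sem\Delta$.
\item For $\land$ and $[d]$, let $N$ be the formula introduced. The premises
say that $\sem\Gamma\perp W(N)$. So
$\sem\Gamma\subseteq W(N)^\perp=\sem N^\perp$, that is,
$\sem\Gamma\perp\sem N$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lm:occ}
$O(A)\subseteq\sem A$ for every formula $A$.
\end{lemma}
\begin{proof}
We treat a conjunctive $N$ together with $\ov N$, by induction on size. By
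\eqref{eq:galois}, the two claims are
\[
\text{(i)}\ \ O(N)\perp\sem{\ov N},\qquad\qquad
\text{(ii)}\ \ O(\ov N)\perp W(N).
\]
We use the induction hypothesis in the equivalent form
$O(C)\perp\sem{\ov C}$, for smaller formulae $C$. In each case we take
$(\Sigma,x)$ in the intersection of the two sets concerned and derive
$\Sigma$ in $\DP$.
\begin{itemize}
\item $N=a$. Claim (i) holds because $\sem{\ov a}=O(a)^\perp$. Claim (ii) is
the rule $\rn{id}$.

\item $N=A\land B$. (i) By \eqref{eq:neg},
$(\Sigma,x)\in\sem{\ov A}\cap\sem{\ov B}$. So $(\Sigma+_xA,x)$ lies in
$O(A)\cap\sem{\ov A}\subseteq\Der$, and likewise for $B$. Apply the rule
$\land$.

(ii) We have $(\Sigma,x)\in\sem C$, where $C$ is $A$ or $B$. So
$(\Sigma+_x(\ov A,\ov B),x)$ lies in $O(\ov C)\cap\sem C\subseteq\Der$. Apply
the rule $\lor$.

\item $N=[d]A$. (i) Let $\Sigma'=\Sigma+_xd\{A\}$, with new node $y$. By
persistence $(\Sigma',x)\in\sem{\dia d\ov A}$. By \eqref{eq:dia},
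$(\Sigma',y)$ lies in $O(A)\cap\sem{\ov A}\subseteq\Der$. Apply the rule
$[d]$.

(ii) There is a node $y$ with $x\,R_d\,y$ and $(\Sigma,y)\in\sem A$. So
$(\Sigma+_y\ov A,y)$ lies in $O(\ov A)\cap\sem A\subseteq\Der$. Since
$\dia d\ov A$ occurs at $x$, the propagation rule applies.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}[Completeness]\label{lm:complete}
If $\sem\Gamma\subseteq\Der$, then $\Gamma$ is derivable in $\DP$.
\end{lemma}
\begin{proof}
Let $\Gamma_x$ be the subtree of $\Gamma$ at the node $x$. Working from the
leaves to the root, we get $(\Gamma,x)\in\sem{\Gamma_x}$: the formulae at $x$
are covered by Lemma~\ref{lm:occ}, and each $d$-child $y$ of $x$ satisfies
$x\,R_d\,y$. At the root $r$ this reads
$(\Gamma,r)\in\sem\Gamma\subseteq\Der$.
\end{proof}

\section{From deep inference to shallow inference}
\label{sec:up}

Write $\Gamma\der\Gamma'$ if $\Gamma'$ can be derived from $\Gamma$ in $\SP$
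without cut. Let $\Gamma^x$ be the sequent with the same nodes, formulae and
arcs as $\Gamma$, but with root $x$. The rule $\rn{res}$ moves the root to
any chosen neighbour and changes nothing else, so
$\Gamma\der\Gamma^x\der\Gamma$. Moreover,
$(\Gamma+_x\Delta)^x=\Gamma^x,\Delta$. We can therefore apply a shallow rule
\emph{at $x$}, by moving the root to $x$, applying the rule, and moving the
root back.

The rule $\rho$ is available for all axioms of $\QQ$. Indeed, for the inverse
of an axiom $d_1\cdots d_n\to d$ of $\PP$, use $\rn{res}$, then $\rho$, then
$\rn{res}$ another $n$ times:
\[
\Gamma,\bar d\{\Delta\}\ \der\ d\{\Gamma\},\Delta
\ \der\ d_1\{\cdots d_n\{\Gamma\}\cdots\},\Delta
\ \der\ \Gamma,\bar d_n\{\cdots\bar d_1\{\Delta\}\cdots\}.
\]
The next lemma derives a form of the shift rule of~\cite{Lyon,LO}.

\begin{lemma}\label{lm:shift}
If $x\,R_d\,y$ in $\Gamma$, then $\Gamma+_xd\{\Delta\}\der\Gamma+_y\Delta$
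for every $\Delta$, using only structural rules.
\end{lemma}
\begin{proof}
Fix $\Gamma$, and let $S_d$ be the set of pairs $(x,y)$ for which the
conclusion holds. By Lemma~\ref{lm:paths} it suffices to show that $S$ is
closed.

If there is a $d$-arc from $x$ to $y$, then $\Gamma^x=\Theta,d\{\Lambda\}$,
where $y$ is the root of $\Lambda$. Weakening at two children of $x$ and then
contracting gives
\[
\Theta,d\{\Lambda\},d\{\Delta\}\ \der\
\Theta,d\{\Lambda,\Delta\},d\{\Lambda,\Delta\}\ \der\
\Theta,d\{\Lambda,\Delta\}.
\]
The two ends are $(\Gamma+_xd\{\Delta\})^x$ and $(\Gamma+_y\Delta)^x$, so
$x\,S_d\,y$.

Now let $d_1\cdots d_n\to d$ be in $\QQ$ and let
$x_0\,S_{d_1}\,x_1\cdots S_{d_n}\,x_n$. Applying $\rho$ at $x_0$ and then
these $n$ assumptions in turn gives
\begin{align*}
\Gamma+_{x_0}d\{\Delta\}
&\ \der\ \Gamma+_{x_0}d_1\{\cdots d_n\{\Delta\}\cdots\}\\
&\ \der\ \Gamma+_{x_1}d_2\{\cdots d_n\{\Delta\}\cdots\}
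\ \der\ \cdots\ \der\ \Gamma+_{x_n}\Delta .
\end{align*}
So $x_0\,S_d\,x_n$. When $n=0$, only the step by $\rho$ is present.
\end{proof}

\begin{lemma}\label{lm:sim}
Each rule of $\DP$ is derivable in $\SP$ without cut, by structural rules and
exactly one logical inference.
\end{lemma}
\begin{proof}
For $\rn{id}$, the sequent $\Gamma^x$ is a shallow axiom. For any other rule,
let $C$ be the formula required to occur at $x$. Contraction at $x$ gives
$\Gamma+_xC\der\Gamma$, so it suffices to derive $\Gamma+_xC$ from the
premises. For $\land$, $\lor$ and $[d]$, apply the shallow rule of the same
name at $x$. For propagation we must show that
\begin{equation}\label{eq:prop}
\Gamma+_yA\ \der\ \Gamma+_x\dia dA\qquad\text{whenever }x\,R_d\,y.
\end{equation}
The rules $\rn{wk}$, $\rn{res}$, $\dia d$ and $\rn{res}$, in this order, give
\[
\Gamma^y,A\ \der\ \Gamma^y,A,\bar d\{\emptyset\}\ \der\ d\{\Gamma^y,A\}
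\ \der\ d\{\Gamma^y\},\dia dA\ \der\ \Gamma^y,\bar d\{\dia dA\}.
\]
Thus $\Gamma+_yA\der\Gamma+_y\bar d\{\dia dA\}$. Since $y\,R_{\bar d}\,x$,
Lemma~\ref{lm:shift} leads from there to $\Gamma+_x\dia dA$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\PP$ be a set of path axioms and $\Gamma$ a nested sequent. The
following are equivalent:
\begin{enumerate}
\item[(a)] $\Gamma$ is derivable in $\SP$;
\item[(b)] $\Gamma$ is derivable in $\DP$;
\item[(c)] $\Gamma$ is derivable in $\SP$ without cut.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas~\ref{lm:sound} and~\ref{lm:complete} show that (a) implies (b).
Lemma~\ref{lm:sim} shows that (b) implies (c), and (c) is a special case
of (a).
\end{proof}

\section{Cut-free derivations and local propagation rules}
\label{sec:cons}

The proof of the main theorem is complete. We now recover two related pieces
of information from~\cite{GPT}.

\subsection{Translating cut-free derivations}

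In the absence of cut the operation $(\cdot)^\perp$ is unnecessary, and the
soundness argument becomes an explicit translation.

\begin{proposition}\label{prop:erase}
Let $\Pi$ be a cut-free derivation of $\Gamma$ in $\SP$. Then $\Gamma$ has a
derivation in $\DP$ whose tree of inferences has the shape of $\Pi$ with its
structural inferences erased.
\end{proposition}
\begin{proof}
Define $\sem\cdot_0$ on sequents as in Definition~\ref{def:sem}, but with
$\sem A_0=O(A)$ for every formula $A$. As in Lemma~\ref{lm:complete}, the
root position of $\Gamma$ lies in $\sem\Gamma_0$. We show by induction on
$\Pi$ that $\Sigma$ has a derivation of the stated shape whenever
$(\Sigma,x)\in\sem\Gamma_0$.

If the last rule is structural, some position of the same sequent $\Sigma$
lies in the interpretation of the premise, and no inference is needed. For
$\rn{id}$, $\land$, $\lor$ and $[d]$, apply the corresponding deep rule to
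$\Sigma$ at $x$. For $\dia d$ with conclusion $\Theta,d\{\Delta\},\dia dA$,
choose $y$ with $x\,R_d\,y$ and $(\Sigma,y)\in\sem\Delta_0$, and propagate
$A$ to $y$. For each resulting premise $\Sigma'$, the position $(\Sigma',x)$
lies in the interpretation of the matching shallow premise, so the induction
hypothesis applies.
\end{proof}

It follows that the structural rules, applied at any node, are
height-preserving admissible in $\DP$. Translate the given derivation by
Lemma~\ref{lm:sim}, apply the structural rule, and translate back by
Proposition~\ref{prop:erase}.

\subsection{The local systems for tense S4 and S5}

The shallow system $\mathbf{SS4}$ of \cite[Section~5]{GPT} is $\SP$ for
$\PP=\{\varepsilon\to\circ,\ {\circ}{\circ}\to\circ\}$, where $\varepsilon$
is the empty word. For $\mathbf{SS5}$ one adds $\circ\to\bullet$. The deep
systems $\mathbf{DS4}$ and $\mathbf{DS5}$ extend $\mathbf{DKt}$ by the rules
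\[
\rul{T}{\Gamma+_xA}{\Gamma}\qquad\qquad
\rul{\rn{copy}}{\Gamma+_y\dia dA}{\Gamma}
\]
where $\dia dA$ occurs at $x$ and, for $\rn{copy}$, a \emph{permitted} arc
leads from $x$ to $y$. The permitted arcs are the $d$-arcs in $\mathbf{DS4}$
and all arcs in $\mathbf{DS5}$.

\begin{corollary}
$\mathbf{SS4}$ and $\mathbf{DS4}$ derive the same sequents, and so do
$\mathbf{SS5}$ and $\mathbf{DS5}$.
\end{corollary}
\begin{proof}
In both cases Lemma~\ref{lm:paths} identifies $R_d$ with the reflexive
transitive closure of the permitted arcs. Read upwards, a propagation step is
therefore simulated by copying $\dia dA$ along a path and then applying $T$.
The extra copies do no harm, since a formula can be added to a node of the
end sequent throughout a deep derivation. With Theorem~\ref{thm:main}, this
gives the direction from shallow to deep.

Conversely, every rule other than $\rn{copy}$ belongs to $\DP$ and is covered
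by Lemma~\ref{lm:sim}. The sequent $d\{\ov A,A\}$ is derivable in $\DP$,
because $O(A)\perp O(\ov A)$ by Lemma~\ref{lm:occ}, and hence in $\SP$. From
it, $\dia d$, $\rho$ and two uses of $[d]$ give $[d][d]\ov A,\dia dA$. From
the premise of $\rn{copy}$, \eqref{eq:prop} gives $\Gamma^x,\dia d\dia dA$.
A cut and a contraction now yield $\Gamma^x$, and so $\Gamma$.
\end{proof}

\begin{remark}
An equivalence for all sequents is also stated in \cite[Section~5.4]{GPT} for
the axiom $\lozenge A\to\square A$, which is not a path axiom. We do not
reprove it, and as stated it needs a restriction. The shallow system there
has the rule that infers $\Gamma,\bullet\{\circ\{\Delta\}\}$ from
$\Gamma,\Delta$. Two rounds of this rule and $\rn{res}$ lead from $a,\ov a$
to $\circ\{\circ\{a\}\},\circ\{\circ\{\ov a\}\}$. This sequent is not the
conclusion of any rule of $\mathbf{DKt}$. Nor is it the conclusion of any of
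the three additional deep rules given there, which require either a
$\bullet$-child or a formula at a node that has a sibling.
\end{remark}

\section{Conclusion and related work}
\label{sec:related}

The difficult half of the correspondence rests on two ordinary inductions,
Lemmas~\ref{lm:sound} and~\ref{lm:occ}. Neither inspects or transforms a deep
derivation, and neither mentions heights or cut ranks. Weakening and
contraction disappear because comma is intersection. The display postulates
disappear because membership of $(\Sigma,x)$ in $\Der$ does not depend on
$x$. The rules $\rho$ disappear because $R$ satisfies the path axioms.

\paragraph{\em Related work.}
The calculi and all the equivalences in Theorem~\ref{thm:main} are due to
Gor\'e, Postniece and Tiu~\cite{GPT}. Tiu, Ianovski and Gor\'e~\cite{TIG}
carried their proof over to grammar logics. Section~\ref{sec:up} uses the
display property and the derivation of the medial rules from~\cite{GPT}. It
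simulates propagation without the cuts used there, which is why cut
elimination follows. The cut elimination theorem of~\cite{GPT} covers a wider
class of structural rules than the correspondence does; we obtain only the
case of path axioms.

Ciabattoni, Lyon, Ramanayake and Tiu~\cite{CLRT} made the display postulates
superfluous by representing sequents as polytrees, while taking cut
elimination from~\cite{GPT}. Our treatment of $\rn{res}$ rests on the same
invariance. Cut can also be eliminated directly in a deep system, as
Br\"unnler~\cite{Bruennler} did for modal logics. Lyon~\cite{Lyon}, for
intuitionistic grammar logics, and Lyon and Orlandelli~\cite{LO}, for
quantified modal logics, do so uniformly in the path conditions by means of
the shift rule. That route first establishes height-preserving admissibility
and invertibility results and then performs a cut reduction. The present
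proof has none of these stages.

Kashima's proof for minimal tense logic~\cite{Kashima} is semantic, and
countermodel extraction also works in the presence of propagation rules; see,
for example,~\cite{LO}. Such a proof consists of a soundness lemma, the
construction of a saturated and possibly infinite branch, and a truth lemma
for that branch. Lemmas~\ref{lm:sound} and~\ref{lm:occ} correspond to the
first and last of these. The middle stage, with its fair scheduling, passage
to a limit and argument by contradiction, is replaced by the elementary laws
of $(\cdot)^\perp$.

Proving cut elimination with a model built from cut-free derivability is an
established method; see Okada~\cite{Okada} and Avigad~\cite{Avigad}.
Lemma~\ref{lm:occ} is the analogue of what is usually called Okada's lemma.
The closest relative of Definition~\ref{def:sem} is the universal model of
Ilik, Lee and Herbelin~\cite{ILH} for classical first-order logic, whose
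worlds are finite sequents and whose contradictory worlds are the cut-free
derivable ones. Related models have been used for display
calculi~\cite{GJLPT} and for deep inference in the system MAV~\cite{AK}. What
we add is the choice of points and accessibility relation: nodes of finite
sequents, related by the side condition of the propagation rule. With this
choice a single soundness lemma disposes of cut together with every
structural rule of the shallow calculus. We know of no earlier proof of the
correspondence along these lines.

\paragraph{\em Future work.}
For derivations with cut, we have not extracted a bound on the size of the
resulting deep derivation. It would also be useful to treat axioms such as
confluence. These assert the existence of new worlds, so the nodes of a given
finite sequent no longer carry a least relation satisfying them.

\end{document}
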